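# Deterministic Strong Reconstruction of Graph Classes in the Congested Clique: Tight Bounds for Two Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *strong reconstruction problem* for a class $\mathcal G$, the $n$ nodes of the congested clique must learn their input graph if it belongs to $\mathcal G$, and reject otherwise. Suppose that $\mathcal G$ has at most $2^L$ labeled $n$-node graphs. Montealegre, Perez-Salazar, Rapaport and Todinca achieved bandwidth $O(L/n+\log n)$ with two randomized rounds, or with three deterministic rounds. They asked whether two deterministic rounds suffice.

We show that they do not. Up to an additive $O(\log n)$, the worst-case bandwidth of two-round algorithms with error probability $\delta\in[0,1/2]$ is
$$\Theta\!\left(\frac Ln+\min\left\{\Big(\frac{L^2}{n}\Big)^{1/3},\ \frac{\log(1/\delta)}{n}\right\}\right).$$
In particular, some graph property needs bandwidth $\Omega(n^{1/3})$ with two deterministic rounds, and only $O(\log n)$ if private coins or a third round are allowed. These exponential separations hold in the unicast model.

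We also construct a hereditary class of size $2^{O(n\log n)}$ whose deterministic one-round recognition needs bandwidth $\Omega(\sqrt n\log n)$, against $O(\log n)$ with private coins. The hard classes in both results are not explicit. For cographs, interval graphs and unit disc graphs we prove an $\Omega(\sqrt n)$ bound for a restricted family of deterministic one-round algorithms, which includes all linear sketches.

## 1 Introduction

In the *congested clique* [10], nodes $1,\dots,n$ communicate in synchronous rounds. In each round, each node sends a $b$-bit message to each other node, and different recipients may get different messages. We call $b$ the *bandwidth*. The input is a graph $G$ on $[n]$, and node $i$ initially knows the $i$-th row $x_i$ of its adjacency matrix. Local computation is free. An algorithm has *error* $\delta$ if, on each input, all nodes give the correct output with probability at least $1-\delta$.

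Let $\mathcal G$ be a set of graphs, and let $\mathcal G_n$ consist of its members with vertex set $[n]$. Following Montealegre, Perez-Salazar, Rapaport and Todinca [11], we consider three problems.

> **$\mathcal G$-Strong-Rec.** Given an arbitrary graph $G$, output $G$ if $G\in\mathcal G$, and reject otherwise.
>
> **$\mathcal G$-Weak-Rec.** Given a graph $G$ promised to be in $\mathcal G$, output $G$.
>
> **$\mathcal G$-Recognition.** Given an arbitrary graph $G$, decide whether $G\in\mathcal G$.

Reconstruction in a constant number of rounds needs bandwidth $\Omega(\log|\mathcal G_n|/n)-O(1)$, by counting. The main theorem of [11] matches this bound up to an additive $O(\log n)$. Two deterministic rounds produce the only member of $\mathcal G_n$ that can be the input. To check this candidate, the algorithm then uses either random bits or a third round, in which each node sends one bit.

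The first open question of [11] is whether both can be avoided. We show that the check, which costs one bit once the candidate is known, can cost polynomially many bits when it has to be done in advance.

### 1.1 Our Results

Suppose that $|\mathcal G_n|\le 2^L$, where $1\le L\le n^2$. In Section 3 we give a deterministic two-round algorithm for $\mathcal G$-Strong-Rec with bandwidth
$$O\big((L^2/n)^{1/3}+\log n\big).$$
We then prove that this is optimal in the worst case, up to the additive term. The lower bound holds for classes closed under isomorphism, and already for $\mathcal G$-Recognition. The same arguments give the optimal bandwidth for every error probability. Two rounds thus tolerate an error as small as $2^{-\Theta(L)}$ at no asymptotic cost, but they do not tolerate error zero.

In Section 4 we turn to hereditary classes of size $2^{O(n\log n)}$, which we call *factorial*. For these, [11] solves $\mathcal G$-Strong-Rec in one round with private coins and bandwidth $O(\log n)$. We observe that the coins can be removed for $\mathcal G$-Weak-Rec. For $\mathcal G$-Strong-Rec they cannot: one factorial hereditary class needs bandwidth $\Omega(\sqrt n\log n)$.

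The table shows the worst-case deterministic bandwidth of strong reconstruction when $|\mathcal G_n|=2^{O(n\log n)}$.

| | One round | Two rounds | Three rounds |
|---|---|---|---|
| Arbitrary sets | $\Theta(n)$ [11] | $\Theta(n^{1/3}\log^{2/3}n)$ (Theorems 1, 2) | $\Theta(\log n)$ [11] |
| Hereditary classes | $\Omega(\sqrt n\log n)$ (Theorem 3) | $\Theta(\log n)$ (Lemma 3) | $\Theta(\log n)$ [11] |

We also answer the second question of [11] in the negative. Bandwidth $O(\log|\mathcal G_n|/n+\log n)$ is not achievable in one round for every hereditary class, even with public coins.

These lower bounds put no restriction on how messages are computed, but their classes come from the probabilistic method. For familiar classes such as cographs we prove less. We obtain an $\Omega(\sqrt n)$ bound only for deterministic one-round algorithms whose messages can be updated one neighbor at a time.

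### 1.2 Related Work

Becker et al. [3] reconstruct graphs of bounded degeneracy in one deterministic round. Kari et al. [8] reconstruct cographs in one round with public coins. The general bounds are those of [11].

For one round, separations between deterministic and randomized algorithms appear in [4]. Robinson and Tan [13] recently proved that deterministic one-round connectivity needs bandwidth $\Omega(n^{1/3})$. Parter and Tzalik [12] prove a related $\tilde\Omega(n^{3/2})$ space bound for deterministic connectivity oracles. The one-round $\Omega(n)$ bound of [11] concerns a set of graphs that need not be hereditary or closed under isomorphism.

Much less is known for two or more unicast rounds. Drucker, Kuhn and Oshman [6] showed that strong round lower bounds for explicit problems would imply new circuit lower bounds. Counting gives hard non-explicit problems [6] and a time hierarchy [9]. In that hierarchy the stronger algorithm also sends more bits per link, whereas in our separation it sends exponentially fewer. We know of no earlier exponential separation, for a decision problem in this model, between two and three rounds or between two deterministic and two randomized rounds.

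Our lower bounds build on the counting argument of [11]. Beame, David, Pitassi and Woelfel [2] used an argument of the same kind in the number-on-forehead model. Taking the hereditary closure of a random family of locally sparse graphs is an idea of Hatami and Hatami [7].

## 2 Preliminaries

### 2.1 Some Graph Terminology

Logarithms are in base two, and $\log(1/0)=\infty$. A *class* is a set of graphs closed under isomorphism. It is *hereditary* if it is also closed under taking induced subgraphs.

The *row-distance* between two graphs on $[n]$ is the size of the set $D$ of nodes whose rows differ. Adjacency matrices are symmetric, so the two graphs agree on every pair of nodes that is not contained in $D$.

The *view* of a node consists of its input and all the messages it receives. In a deterministic algorithm, the view determines the output of the node.

### 2.2 Fingerprints

For a prime $p$, a vector $a\in\mathbb Z^n$ and $t\in\mathbb F_p$, let $FP(a,t)=\sum_i a_it^{i-1} \bmod p$. Two vectors that differ modulo $p$ have the same fingerprint for fewer than $n$ values of $t$. The following lemma restates the main construction of [11], and we include a short proof.

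**Lemma 1** ([11])**.** *For every $\lambda\ge1$ there is a two-round private-coin algorithm with bandwidth $O(\lambda/n+\log n)$ after which every node knows the random choices $T$ and a value $\varphi_T(G)$. For any two different graphs $G,H$ on $[n]$,*
$$\Pr_T[\varphi_T(G)=\varphi_T(H)]\le2^{-\lambda}.$$
*In particular, for a nonempty set $\mathcal F$ of graphs on $[n]$ and $\lambda=2\log|\mathcal F|+1$, some $\varphi_T$ is injective on $\mathcal F$.*

**Proof.** Let $q=O(n)$ be a prime larger than $\max\{n,3\}$. Read a row $x$, two bits at a time, as the coefficients of a polynomial $P_x$ over $\mathbb F_q$ of degree less than $\lceil n/2\rceil$. In the first round, node $i$ sends $P_{x_i}(j)$ to node $j$. Node $j$ thus obtains a vector $y_j(G)\in\{0,\dots,q-1\}^n$. If $G\neq H$, then some row differs, and so $y_j(G)\ne y_j(H)$ for more than $n/2$ values of $j$.

Let $p$ be the smallest prime larger than $\max\{q,\,n4^{\lambda/n}\}$. In the second round, node $j$ picks $t_j\in\mathbb F_p$ uniformly and broadcasts $t_j$ and $FP(y_j(G),t_j)$. Let $T=(t_1,\dots,t_n)$, and let $\varphi_T(G)$ be the list of fingerprints. The collision probability is at most $(n/p)^{n/2}\le2^{-\lambda}$. The last assertion follows from a union bound over pairs in $\mathcal F$. ∎

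### 2.3 A Counting Lemma

The *fiber* of an element $G$ under a map $\sigma$ is the set $\sigma^{-1}(\sigma(G))$.

**Lemma 2.** *Let $\mathcal U$ be a set of size $2^M$, let $N$ be a positive integer, and let $\Sigma$ be a family of at most $2^N$ maps from $\mathcal U$ to $\{0,1\}^c$. There is a list $G_1,\dots,G_N\in\mathcal U$ such that, for every $\sigma\in\Sigma$, fewer than $N/4$ entries of the list have a fiber of size at most $2^{M-c-12}$.*

**Proof.** Draw the entries independently and uniformly, and fix $\sigma$. There are at most $2^c$ fibers, so those of size at most $2^{M-c-12}$ cover at most a $2^{-12}$ fraction of $\mathcal U$. The probability that $N/4$ or more entries fall in them is at most $2^N(2^{-12})^{N/4}=2^{-2N}$. A union bound over $\Sigma$ finishes the proof. ∎

## 3 Strong Reconstruction of Arbitrary Graph Classes in Two Rounds

A fixed map $\varphi_T$ can separate the members of $\mathcal G_n$ from each other, but it confuses them with many non-members. We therefore run a filter in parallel with Lemma 1. Each node tests whether the hashes it receives are consistent with *some* member of $\mathcal G_n$. Different nodes may have different members in mind. Nevertheless, few graphs pass all $n$ tests, and we can make $\varphi_T$ injective on all of them.

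### 3.1 The Algorithms

**Theorem 1.** *Let $\mathcal G$ be a set of graphs with $|\mathcal G_n|\le2^L$, where $1\le L\le n^2$. Then $\mathcal G$-Strong-Rec can be solved in two rounds:*

1. *deterministically, with bandwidth $O((L^2/n)^{1/3}+\log n)$;*
2. *with private coins and error $\delta\in(0,1/2]$, with bandwidth $O((L+\log(1/\delta))/n+\log n)$.*

**Proof.** We may assume that $\mathcal G_n$ is nonempty.

1) Let $\beta=\lceil(L^2/n)^{1/3}\rceil$ and $r=(2L+1)/\beta$. Let $X_i$ be the set of $i$-th rows of members of $\mathcal G_n$, so that $|X_i|\le2^L$. Given functions $h_{ij}:\{0,1\}^n\to\{0,1\}^\beta$ for $i,j\in[n]$, write
$$w_j(G)=(h_{1j}(x_1),\dots,h_{nj}(x_n)).$$
We say that node $j$ *approves* $G$ if $x_j\in X_j$ and $w_j(G)=w_j(H)$ for some $H\in\mathcal G_n$. Let $\mathcal F$ be the set of graphs approved by all nodes. Clearly $\mathcal G_n\subseteq\mathcal F$.

We claim that the functions $h_{ij}$ can be chosen so that every graph in $\mathcal F$ has row-distance less than $r$ from some member of $\mathcal G_n$.

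Choose them independently and uniformly among all functions. Fix a graph $G$ at row-distance at least $r$ from every member of $\mathcal G_n$. For each $H\in\mathcal G_n$ and each $j$, we have $\Pr[w_j(G)=w_j(H)]\le2^{-\beta r}$. So node $j$ approves $G$ with probability at most $2^{L-\beta r}=2^{-L-1}$. These events are independent for different $j$, because they involve disjoint sets of functions. Hence
$$\Pr[G\in\mathcal F]\le2^{-(L+1)n}.$$
Only graphs with $x_j\in X_j$ for all $j$ can be in $\mathcal F$. There are at most $2^{Ln}$ such graphs, and they do not depend on the functions. The union bound proves the claim.

Fix functions as in the claim. A graph in $\mathcal F$ is determined by a member of $\mathcal G_n$, a set $D$ of fewer than $r$ nodes, and the edges inside $D$. Therefore
$$\log|\mathcal F|\le L+n+r^2.$$
By Lemma 1, with $\lambda=2\log|\mathcal F|+1$, fix $T$ such that $\varphi_T$ is injective on $\mathcal F$. All these choices depend only on $\mathcal G_n$, so every node knows them.

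> **Algorithm 1.** $\mathcal G$-Strong-Rec, as executed by node $j$.
>
> 1. *Round 1.* Send $h_{ji}(x_j)$ to each node $i$. Run the first round of Lemma 1.
> 2. *Round 2.* Broadcast whether $j$ approves $G$. Run the second round of Lemma 1 with the fixed $T$.
> 3. If some node did not approve, reject.
> 4. Find the unique $H\in\mathcal F$ with $\varphi_T(H)=\varphi_T(G)$.
> 5. Output $H$ if $H\in\mathcal G_n$, and reject otherwise.

If the algorithm rejects in step 3, then $G\notin\mathcal F$, and so $G\notin\mathcal G_n$. Otherwise $G\in\mathcal F$, and step 4 finds $H=G$. The output is correct in both cases. The bandwidth is
$$O\Big(\beta+\frac Ln+\frac{L^2}{\beta^2n}+\log n\Big)=O\big((L^2/n)^{1/3}+\log n\big),$$
since $L\le n^2$ implies $L/n\le(L^2/n)^{1/3}$.

2) Run Lemma 1 with $\lambda=L+\log(1/\delta)$. If exactly one $H\in\mathcal G_n$ satisfies $\varphi_T(H)=\varphi_T(G)$, output it. Otherwise reject. An error requires a collision between $G$ and a member of $\mathcal G_n\setminus\{G\}$, which has probability at most $2^{L-\lambda}=\delta$. ∎

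### 3.2 Tightness of the Algorithms

A direct count of two-round algorithms does not work. After one round a node has received about $nb$ bits. Its next message is thus given by a table with about $2^{nb}$ entries, far more than the number of graphs in the class.

We avoid this by placing all the edges among $m\approx\sqrt{nb}$ nodes. The other nodes remain available as helpers, but they have nothing to say in the first round. Every second-round table then has only $2^{O(mb)}$ entries. The table for the final decision is still large, and Lemma 2 lets us avoid counting it.

**Theorem 2.** *Let $1\le L\le n^2$ and $0\le\delta\le1/2$, and let $b$ be a positive integer with*
$$\log n\le b\le\frac1{40}\min\left\{\Big(\frac{L^2}n\Big)^{1/3},\ \frac{\log(1/\delta)}n\right\}.$$
*There is a set $\mathcal G_n$ of at most $2^L$ graphs on $[n]$, closed under isomorphism, with the following property. No two-round public-coin algorithm with bandwidth $b$ makes node $n$ accept each member with probability at least $1/2$ and each non-member with probability at most $\delta$.*

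**Proof.** Let $m=\lceil5\sqrt{nb}\rceil$ and $M=\binom m2$. Since $b\le n/40$, we have
$$n\ge40,\qquad 5\le m\le6\sqrt{nb}<n,\qquad 10nb\le M\le18nb.$$
Let $\mathcal U$ be the set of the $2^M$ graphs on $[n]$ whose edges all lie inside $[m]$. Node $n$ is isolated in each of them. So each deterministic two-round algorithm with bandwidth $b$ defines a map $\sigma:\mathcal U\to\{0,1\}^{2nb}$ that gives the view of node $n$. Let $\Sigma$ be the family of all these maps.

*Counting the maps.* On $\mathcal U$, each node has at most $2^m$ possible inputs. The first round is therefore described by at most $n^2b2^m$ bits. The first-round messages of nodes outside $[m]$ do not depend on the graph. Hence the second-round message from any node to node $n$ is a function of at most $m$ input bits and at most $mb$ received bits. These functions are described by at most $nb2^{m(b+1)}$ bits.

As $b\ge\log n$, we have $2n^2b\le2^{3b}\le2^{mb}$. The whole description thus has length at most
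$$2n^2b\,2^{m(b+1)}\le2^{3mb}=:N,$$
and $|\Sigma|\le2^N$.

*The class.* Let $G_1,\dots,G_N$ be the list given by Lemma 2 with $c=2nb$. Let $\mathcal G_n$ consist of all graphs on $[n]$ isomorphic to an entry. Each entry has at most $n^m$ labeled copies, so
$$\log|\mathcal G_n|\le3mb+m\log n\le4mb\le24\sqrt n\,b^{3/2}\le L.$$

*Fixing the coins.* Suppose that an algorithm as in the statement exists. Let $\mathcal E$ be the event, over its coins, that node $n$ accepts no graph of $\mathcal U\setminus\mathcal G_n$. Since $\delta\le2^{-40nb}$, we have $\Pr[\mathcal E]\ge1-\delta2^M\ge3/4$.

Let $a$ be the fraction of entries of the list that node $n$ accepts. Then $\mathbb E[a]\ge1/2$, so $\mathbb E[a\mathbf 1_{\mathcal E}]\ge1/4$. We can therefore fix the coins so that $\mathcal E$ holds and $a\ge1/4$.

*The contradiction.* The resulting deterministic algorithm has a view map $\sigma\in\Sigma$. By Lemma 2, some accepted entry has a fiber of size more than $2^{M-2nb-12}$. Node $n$ accepts every graph in this fiber, so by $\mathcal E$ the fiber is contained in $\mathcal G_n$. Thus
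$$\log|\mathcal G_n|>8nb-12>4nb>4mb,$$
which contradicts the bound above. ∎

**Corollary 1.** *Let $n\ge 2$, $1\le L\le n^2$ and $0\le\delta\le1/2$. Let $W$ be the least bandwidth with which strong reconstruction can be solved in two rounds with error $\delta$, for every set of at most $2^L$ graphs on $[n]$. Then*
$$W+\log n=\Theta\!\left(\log n+\frac Ln+\min\left\{\Big(\frac{L^2}n\Big)^{1/3},\ \frac{\log(1/\delta)}n\right\}\right).$$
*This holds for private and for public coins, and also if only sets closed under isomorphism are considered.*

**Proof.** Theorem 1 gives the upper bound, and Theorem 2 gives the last term of the lower bound.

The term $L/n$ matters only if $L\ge2n\log n$. In that case, adding whole isomorphism classes one at a time gives a set of size between $\min\{2^{L-1},2^{\binom n2}\}$ and $2^L$. For some choice of the coins, the algorithm is correct on half of this set. A node has at most $2^{n+2nW}$ views, so $W+1=\Omega(L/n)$. ∎

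For each large $n$, take the set from Theorem 2 with $L=n\log n$, $\delta=0$ and the largest allowed $b$. Combining it with Theorem 1 and the three-round algorithm of [11] gives the separations.

**Corollary 2.** *There is a class $\mathcal G$ with $|\mathcal G_n|\le2^{n\log n}$ for which the optimal bandwidth of deterministic two-round recognition is $\Theta(n^{1/3}\log^{2/3}n)$. Bandwidth $O(\log n)$ suffices with three deterministic rounds, and also with two private-coin rounds and error $2^{-n\log n}$.*

**Remark 1.** This lower bound also applies to public-coin algorithms that never err but may answer "don't know" with probability $1/2$. Treat that answer as a rejection and use Theorem 2 with $\delta=0$.

## 4 Revisiting Hereditary Graph Classes in One Round

### 4.1 Removing the Coins from Weak Reconstruction

The one-round algorithm of [11] sends linear fingerprints. We can therefore take the union bound over differences of graphs, instead of graphs, and fix the coins.

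**Lemma 3.** *Let $\mathcal G$ be hereditary with $\mathcal G_n\neq\emptyset$, and let $f=\max_{k\in[n]}\log|\mathcal G_k|/k$. For every prime $p>2n^24^f$ there are $t_1,\dots,t_n\in\mathbb F_p$ such that the map $G\mapsto(FP(x_i,t_i))_{i\in[n]}$ is injective on $\mathcal G_n$.*

**Proof.** Suppose that $G,H\in\mathcal G_n$ differ in a set $D$ of $k\ge1$ rows. The difference of their adjacency matrices is determined by $D$, $G[D]$ and $H[D]$. So there are at most $n^k|\mathcal G_k|^2\le(n4^f)^k$ such differences.

For independent uniform $t_i$, all rows of a given difference have fingerprint zero with probability at most $(n/p)^k$. The lemma follows because $\sum_{k\ge1}(n^24^f/p)^k<1$. ∎

For a factorial hereditary class, one deterministic round with bandwidth $O(\log n)$ thus solves $\mathcal G$-Weak-Rec. A second round of one bit, in which each node compares its row with the candidate, solves $\mathcal G$-Strong-Rec. We now show that this second round cannot be removed.

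### 4.2 Lower Bounds for Arbitrary Algorithms

**Lemma 4.** *For every sufficiently large $m$ there is a graph $\Gamma_m$ on $[m]$ such that:*

1. *all degrees lie between $\frac12\sqrt m\log m$ and $2\sqrt m\log m$;*
2. *any $k\le m^{1/4}$ vertices span at most $5k$ edges;*
3. *any $k\le\sqrt m$ vertices span at most $3k\log m$ edges.*

**Proof.** Include each edge independently with probability $\rho=\log m/\sqrt m$. By the Chernoff bound, (1) fails with probability $o(1)$.

If $ek\rho\le2d$, the probability that some $k$ vertices span at least $dk$ edges is at most
$$m^k\left(\frac{ek\rho}{2d}\right)^{dk}.$$
For $k\le m^{1/4}$ and $d=5$, this is at most $(m^{-1/4}\log^5m)^k$. For $k\le\sqrt m$ and $d=3\log m$, it is at most $m^k(e/6)^{3k\log m}\le m^{-2k}$. Both bounds sum to $o(1)$ over $k\ge1$. ∎

**Theorem 3.** *There is a hereditary class $\mathcal H$ with $|\mathcal H_n|=2^{O(n\log n)}$ such that every deterministic one-round algorithm for $\mathcal H$-Recognition, and hence for $\mathcal H$-Strong-Rec, has bandwidth $\Omega(\sqrt n\log n)$.*

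**Proof.** For each large $m$, let $\mathcal U_m$ be the set of spanning subgraphs of $\Gamma_m$. It has size $2^M$, where $M\ge\frac14m^{3/2}\log m$.

Consider deterministic one-round algorithms on $m$ nodes with bandwidth $b=\lfloor\frac1{10}\sqrt m\log m\rfloor$. The view of node $1$ has at most $c=m(b+1)$ bits. On $\mathcal U_m$, each node has at most $m^{2\sqrt m}$ possible inputs. So the map from $\mathcal U_m$ to the view of node $1$ is described by at most
$$mb\,m^{2\sqrt m}\le N_m:=\lfloor m^{3\sqrt m}\rfloor$$
bits. For large $m$ we have $M-c-12\ge\frac18m^{3/2}\log m$.

Lemma 2 now gives a list $\mathcal L_m$ of $N_m$ graphs in $\mathcal U_m$ with the following property. For each such algorithm, some entry of $\mathcal L_m$ has a fiber of size more than $2^{(m^{3/2}\log m)/8}$.

Let $\mathcal H$ consist of all graphs isomorphic to an induced subgraph of an entry of some $\mathcal L_m$. This class is hereditary. We bound $|\mathcal H_k|$ according to the value of $m$.

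- If $m\ge k^4$, the subgraph has at most $5k$ edges, by Lemma 4(2). All these values of $m$ together contribute at most $(k^2+1)^{5k}$ graphs.
- If $k\le m<k^4$, there are at most $m^k$ ways to choose an ordered set of $k$ vertices. When $k\le\sqrt m$, Lemma 4(3) leaves at most $m^{3k}$ possible graphs on these vertices. When $k>\sqrt m$, the whole list has at most $m^{3k}$ entries. So each such $m$ contributes at most $m^{4k}\le k^{16k}$ graphs.

Hence $|\mathcal H_k|\le(k^2+1)^{5k}+k^{16k+4}=2^{O(k\log k)}$.

Now let $n$ be large, and suppose that an algorithm recognizes $\mathcal H$ on $n$ nodes with bandwidth $\lfloor\frac1{10}\sqrt n\log n\rfloor$. Node $1$ accepts every entry of $\mathcal L_n$, and therefore every graph in the fiber of an entry. One of these fibers has more than $2^{(n^{3/2}\log n)/8}>|\mathcal H_n|$ elements, a contradiction. ∎

The same graphs settle the second question of [11]. We use a class whose growth rate oscillates, in the manner of Balogh, Bollobás and Weinreich [1].

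**Theorem 4.** *There is a hereditary class $\mathcal M$ such that, for infinitely many $n$, we have $|\mathcal M_n|=2^{O(n\log n)}$, and every one-round public-coin algorithm for $\mathcal M$-Weak-Rec with error at most $1/2$ has bandwidth $\Omega(n^{1/3}\log n)$.*

**Proof.** Let $m_1$ be a large perfect square, and let $m_{i+1}=m_i^6$. A graph belongs to $\mathcal M$ if, after its isolated vertices are deleted, it is isomorphic to a subgraph of some $\Gamma_{m_j}$. This class is hereditary.

Let $m=m_i$ and $n=m^{3/2}$. For $j>i$ we have $m_j\ge n^4$, so the $n$-node graphs arising from $\Gamma_{m_j}$ have at most $5n$ edges. Each $j\le i$ contributes at most $n^m2^{m^{3/2}\log m}$ graphs. Thus $|\mathcal M_n|=2^{O(n\log n)}$.

The spanning subgraphs of $\Gamma_m$, padded with $n-m$ isolated nodes, give at least $2^{(m^{3/2}\log m)/4}$ members of $\mathcal M_n$. Given an algorithm with bandwidth $b$, fix coins for which it is correct on half of them. On these inputs node $1$ has at most $2^{m(b+1)}$ views. Hence $b=\Omega(\sqrt m\log m)=\Omega(n^{1/3}\log n)$. ∎

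### 4.3 A Restricted Lower Bound for Explicit Classes

Consider a deterministic one-round algorithm in which a node $v$ with neighborhood $S$ broadcasts $\mu_v(S)$. We call the algorithm *incremental* if, for $w\notin S$, the message $\mu_v(S\cup\{w\})$ is determined by $v$, $w$ and $\mu_v(S)$. Then
$$\mu_v(S)=\mu_v(S')\ \Longrightarrow\ \mu_v(S\cup R)=\mu_v(S'\cup R)\qquad\text{for all }R\text{ disjoint from }S\cup S'.\tag{$*$}$$
Linear sketches over any abelian group are incremental. This covers the power sums of [3], and the fingerprints of [11] under any fixed choice of coins.

The proof below sets a few nodes against many, as in the connectivity lower bound of [13].

**Theorem 5.** *Let $\mathcal G$ be a factorial hereditary class that contains every disjoint union of two cliques. Every deterministic incremental one-round algorithm for $\mathcal G$-Recognition has bandwidth at least $\sqrt n/2-O(\log n)$.*

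**Proof.** Append to each message the fingerprint of Lemma 3, and one bit telling whether the sender is adjacent to node $1$. The algorithm stays incremental. Let $b$ be its new bandwidth, which exceeds the old one by $O(\log n)$.

A member of $\mathcal G_n$ now shares its list of messages with no other graph. Indeed, a graph with the same messages gives node $1$ the same view. It is therefore in $\mathcal G_n$, and Lemma 3 applies.

Let $k=2b+1$. It suffices to derive a contradiction from $n>k^2$. Fix a set $Q$ of $k$ nodes. We say that a node $u\notin Q$ *confuses* a set $Y\subseteq Q$ if there is a set $Y_u\subseteq Q$, different from $Y$, with
$$\mu_u(Y_u)=\mu_u(Y)\qquad\text{and}\qquad\mu_u(Q\setminus Y_u)=\mu_u(Q\setminus Y).$$
Each $u$ fails to confuse at most $4^b=2^k/2$ sets. So some $Y$ is confused by all nodes of a set $U$ with $|U|\ge(n-k)/2>kb$. Fix this $Y$ and the sets $Y_u$. For $v\in Q$, let $P_v=\{u\in U: v\in Y\triangle Y_u\}$.

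For $X\subseteq U$, let $G_X\in\mathcal G_n$ be the disjoint union of a clique on $X\cup Y$ and a clique on the remaining nodes. Write $N_X(v)$ for the neighborhood of $v$ in $G_X$. The tuple $(\mu_v(N_X(v)\cap P_v))_{v\in Q}$ has $kb<|U|$ bits, so it is the same for two different sets $X$ and $X'$.

Obtain $G'$ from $G_X$ by switching the adjacency of every pair $\{u,v\}$ with $u\in X\triangle X'$ and $v\in Y\triangle Y_u$. Then $G'\ne G_X$, and the neighborhoods change as follows.

- For $v\in Q$, the neighborhood changes only inside $P_v$, from $N_X(v)\cap P_v$ to $N_{X'}(v)\cap P_v$.
- For $u\in X\triangle X'$, the neighborhood changes only inside $Q$, either from $Y$ to $Y_u$ or from $Q\setminus Y$ to $Q\setminus Y_u$.
- No other neighborhood changes.

By $(*)$, every node sends the same message in $G'$ as in $G_X$, a contradiction. ∎

Cographs, interval graphs and unit disc graphs all satisfy the hypothesis (see [5, 11]). For these classes, no choice of fixed linear fingerprints makes the one-round algorithm of [11] deterministic.

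## 5 Discussion

Three deterministic rounds are necessary and sufficient for optimal strong reconstruction of arbitrary classes. For two rounds, Corollary 1 gives the worst-case bandwidth for every class size and every error probability up to $1/2$.

Two questions remain. The first is explicitness. We have no explicit class for Corollary 2, and we could not remove the word "incremental" from Theorem 5. Can an arbitrary deterministic one-round algorithm recognize cographs, or even disjoint unions of two cliques, with polylogarithmic bandwidth?

The second is the worst-case deterministic one-round bandwidth for factorial hereditary classes. Theorem 3 gives $\Omega(\sqrt n\log n)$, and we have no general upper bound better than the trivial $O(n)$.
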